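# The Sample Complexity of Support Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong et al. (2022) measure support mismatch by the symmetric support difference (SSD). For densities bounded above and below on their supports, they show that the optimal log-loss discriminator carries any mismatch to a one-dimensional space. We determine what can be achieved from $n$ samples, under the same density assumption, on the unit cube of fixed dimension $d\ge2$.

The smallest SSD that can be reliably distinguished from zero has order $(\log n/n)^{1/d}/\log^2 n$. If the supports also satisfy a fixed thickness condition, it is $n^{-1/d}\exp(-\Theta(\sqrt{\log n}))$. Thresholding the empirical SSD attains neither rate. Without thickness, every learned $[0,1]$-valued discriminator shrinks some SSD of size $\epsilon$ to $O(\epsilon^d)$ in expectation, whatever the sample size. A fixed space-filling curve does equally well. For $d\ge5$, we also find the optimal detection rate at every density-ratio tolerance between distribution alignment and support alignment.

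## 1 Introduction

When class proportions differ between two domains, matching their feature distributions can force examples into the wrong class. Tong et al. (2022) proposed to match only the supports. They introduced the SSD divergence and proved that, for densities bounded above and below, it vanishes exactly when it vanishes in the output space of the optimal discriminator. Their algorithm, ASA, minimizes an empirical SSD in that space.

This guarantee concerns populations and an exactly optimal discriminator. An algorithm sees two finite point sets, which are almost surely disjoint even when the supports agree. We ask for the best finite-sample guarantee under the same assumption. The results are as follows, with proofs in Appendix A.

1. In Section 2.1, we find the minimax rate for detecting a support difference, uniformly over a thickness parameter of the supports. The same rate governs choosing an aligning feature map from a finite family that contains one. The empirical SSD is a suboptimal test statistic.
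2. In Section 2.2, we bound how much SSD a learned discriminator can preserve. Under the density assumption alone, training gains only a constant factor in the worst case over a map that ignores the data.
3. In Section 3, we give a test that attains the upper bound. It uses only the grid cells that each mini-batch hits.
4. In Section 4, we find the rate for every tolerance in relaxed distribution alignment, in sufficiently high dimension.

| Task at SSD level $\epsilon$ | Density bounds only | With fixed thickness |
|---|---|---|
| Learn a discriminator that keeps SSD $\Omega(\epsilon)$ | impossible | $\epsilon^{-d}\log(1/\epsilon)$ |
| Detect by thresholding the empirical SSD | $\epsilon^{-d}$ | $\epsilon^{-d}$ |
| Detect by an optimal test | $\epsilon^{-d}/\log^{2d-1}(1/\epsilon)$ | $\epsilon^{-d}e^{-\Theta(\sqrt{\log(1/\epsilon)})}$ |
| Detect when the null is $p=q$ (for $d\ge5$) | $\epsilon^{-d/2}$ | at most $\epsilon^{-d/2}$ |

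*Table 1: Orders of the worst-case sample sizes on $[0,1]^d$, for fixed $d\ge2$ and $\epsilon\to0$.*

## 2 SSD divergence from finite samples

**Notation.** Fix a dimension $d$, an exponent $r\ge1$ and a constant $C>1$. Put $\gamma=r/d$ and $\mathcal X=[0,1]^d$. We write $S_p$ for the support of $p$, $f_\sharp p$ for a pushforward, $|A|$ for volume and $\operatorname{dist}$ for Euclidean distance. Positive constants $c,K$ may change from line to line. These constants, those implicit in $\lesssim$ and $\asymp$, and the meaning of "large $n$" depend only on $d,r,C$.

Define
$$\mathcal D_r(p,q)=\mathbb E_{x\sim p}\operatorname{dist}(x,S_q)^r+\mathbb E_{x\sim q}\operatorname{dist}(x,S_p)^r .$$
The SSD divergence is $\mathcal D_1$. The squared cost used in one version of ASA corresponds to $r=2$.

Let $\mathcal P_0$ be the set of distributions on $\mathcal X$ with a density satisfying the assumption of Tong et al.:
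$$1/C<p(x)<C\quad\text{for almost every }x\in S_p. \tag{1}$$
Let $\mathcal P_\kappa\subseteq\mathcal P_0$ consist of those whose support is *$\kappa$-thick*:
$$|S_p\cap(x+[-t,t]^d)|\ge\kappa t^d\qquad(x\in S_p,\ 0<t\le1).$$
This is the standardness condition of set estimation (Cuevas & Fraiman, 1997). We consider $0\le\kappa\le\kappa_0:=2^{-d-1}$. The data are independent i.i.d. samples $\mathbb X$ from $p$ and $\mathbb Y$ from $q$, each of size $n$.

### 2.1 Detecting a difference between supports

For $p,q\in\mathcal P_\kappa$, consider testing
$$H_0:S_p=S_q\qquad\text{against}\qquad H_1:\mathcal D_r(p,q)\ge\epsilon .$$
Let $\epsilon_n(\kappa)$ be the infimum of the $\epsilon$ for which some test has worst-case errors of the two kinds summing to at most $1/3$. Put
$$\psi_n=\frac{(\log n/n)^{\gamma}}{\log^2n},\qquad \tau=\kappa^{1/4}\sqrt{\log n}.$$

**Theorem 2.1.** *Let $r<d$. For large $n$ and all $\kappa\in[0,\kappa_0]$,*
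$$c\,\psi_n e^{-K\tau}\ \le\ \epsilon_n(\kappa)\ \le\ K\psi_ne^{-c\tau}.$$
*In particular, $\epsilon_n(0)\asymp\psi_n$. The upper bound is attained by one test that does not depend on $\kappa$ and has error probabilities at most $\exp(-n^c)$.*

The lower bound applies to every function of the samples. It therefore covers all discriminator architectures, batch sizes and history buffers.

The idea for $\kappa=0$ is to cut the cube into about $n/\log n$ blocks. Each block receives $O(\log n)$ points, so the data reveal only $O(\log n)$ moments of the local masses. These moments cannot exclude holes in $S_q$ that hold a fraction $1/\log^2n$ of a block's $p$-mass. Assumption (1) permits such small masses, because $p$ can live on thin strips inside a hole. Thickness limits how sparse the strips can be, which produces the exponential factor.

The same rate holds for the task of aligning supports.

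**Corollary 2.2.** *Let $r<d$ and $\kappa\in[0,\kappa_0]$. Suppose we have $n$ samples from each of two input distributions and a finite family $\{F^\theta\}_{\theta\in\Theta}$ of maps into $\mathcal X$. Assume that all pushforwards $p^\theta,q^\theta$ lie in $\mathcal P_\kappa$, and that their supports agree for some $\theta$.*

1. *If $|\Theta|\le\exp(n^c)$, some rule returns $\hat\theta$ with $\mathcal D_r(p^{\hat\theta},q^{\hat\theta})\le K\psi_ne^{-c\tau}$ with probability $1-o(1)$.*
2. *Already for $|\Theta|=2$, every rule has an instance on which $\mathcal D_r(p^{\hat\theta},q^{\hat\theta})\ge c\psi_ne^{-K\tau}$ with probability at least $1/2-o(1)$.*

The natural statistic is $\widehat{\mathcal D}_r$, the value of $\mathcal D_r$ at the two empirical measures. It is also known as the Chamfer distance.

**Proposition 2.3.** *For large $n$, the following hold.*

1. *Rejecting when $\widehat{\mathcal D}_r$ exceeds a suitable threshold solves the testing problem on $\mathcal P_0$ for $\epsilon=Kn^{-\min(\gamma,1)}$.*
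2. *If $r<d$, no threshold solves it for $\epsilon=cn^{-\gamma}$, even on $\mathcal P_{\kappa_0}$.*
3. *If $r\ge d$, then $\epsilon_n(0)\asymp1/n$.*

Thus, under (1), thresholding the empirical SSD is rate-optimal exactly when $r\ge d$.

### 2.2 Learned discriminators in one-dimensional space

Take $r=1$. The optimal discriminator $f^*=p/(p+q)$ equals $1$ on $S_p\setminus S_q$ and is at most $C^2/(1+C^2)$ on $S_q$. This observation from the proof of Tong et al., together with its mirror image, gives
$$\mathcal D_1(f^*_\sharp p,f^*_\sharp q)\ge\frac{\mathcal D_1(p,q)}{(1+C^2)\sqrt d}.$$
To see whether a learned discriminator can have the same property, define
$$\omega_n(\epsilon,\kappa)=\sup_{\hat f}\ \inf_{p,q\in\mathcal P_\kappa:\ \mathcal D_1(p,q)\ge\epsilon}\ \mathbb E\,\mathcal D_1(\hat f_\sharp p,\hat f_\sharp q).$$
The supremum runs over all measurable rules that turn the samples into a function $\hat f:\mathcal X\to[0,1]$.

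**Theorem 2.4.** *Let $0<\epsilon\le c$ and $n\ge1$.*

1. *There is a fixed Borel map $f:\mathcal X\to[0,1]$ with $\mathcal D_1(f_\sharp p,f_\sharp q)\gtrsim\mathcal D_1(p,q)^d$ for all $p,q$.*
2. *$\omega_n(\epsilon,0)\asymp\epsilon^d$.*
3. *If $0<\kappa\le\kappa_0$, then $\omega_n(\epsilon,\kappa)\lesssim\epsilon^d\exp(Kn\epsilon^d)$. Conversely, $\omega_n(\epsilon,\kappa)\gtrsim\epsilon$ once $\kappa n\epsilon^d\ge K\log(1/\epsilon)$.*

The map in part 1 inverts a space-filling curve. The impossibility results place pieces of $S_q$ where the sample misses them. The learner cannot tell these pieces from true holes, so its outputs on the two are interleaved.

**Remark 2.4.1.** Some restriction on the range of $\hat f$ is needed, because SSD scales with the outputs. We use the range of $f^*$.

**Remark 2.4.2.** Like the discriminator theorem of Tong et al., Theorem 2.4 concerns population pushforwards. The empirical loss that ASA computes is covered by the lower bound of Theorem 2.1.

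## 3 Polynomial support testing

Call a pair *$\beta$-aligned* if $p\le(1+\beta)q$ and $q\le(1+\beta)p$ almost everywhere. Under (1), equality of supports is equivalent to $C^2$-alignment. We describe the test for $r<d$ and any $\beta\in[0,C^2]$.

**Mini-batch hits.** From each sample, form $B=\lceil\log n\rceil$ disjoint batches of size $m=\lfloor n/B\rfloor$. For each $k$ in $\mathcal K=\{1,2^d,2^{2d},\dots\}\cap[1,n^2]$, partition $\mathcal X$ into $k$ equal cubes, called cells. For a cell $Q$, put
$$\phi(z)=1-(1-z)^m,\qquad\lambda_k=\min\{1,Cm/k\},\qquad a_Q=\frac{\phi(p(Q))}{\lambda_k},\qquad b_Q=\frac{\phi(q(Q))}{\lambda_k}.$$
Both $a_Q$ and $b_Q$ lie in $[0,1]$. Since $\phi$ is increasing and $\phi(z)/z$ is nonincreasing, $\beta$-alignment implies $|a_Q-b_Q|\le\beta b_Q$.

Let $Z_Q^{ij}$ indicate that the first $i$ batches from $p$ and the first $j$ batches from $q$ all hit $Q$. Then $\lambda_k^{-i-j}Z_Q^{ij}$ is an unbiased estimate of $a_Q^ib_Q^j$.

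**A polynomial that detects holes.** Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. For integers $\ell,u\ge1$, define
$$\Phi_\ell(b)=\frac{1-T_\ell(1-2b)}{2\ell^2b},\qquad P_{\ell,u}(a,b)=\big[(a-b)\Phi_\ell(b)\big]^{2u}=\sum_{i,j}c_{ij}a^ib^j .$$
The Fejér polynomial $\Phi_\ell$ satisfies $\Phi_\ell(0)=1$ and $0\le b\Phi_\ell(b)\le\ell^{-2}$ on $[0,1]$. Hence, on $[0,1]^2$,
$$P_{\ell,u}\ge0,\qquad P_{\ell,u}(a,0)=a^{2u},\qquad P_{\ell,u}(a,b)\le(\beta/\ell^2)^{2u}\ \text{ if }|a-b|\le\beta b. \tag{2}$$

Set $\eta=(1/4-\gamma)/8$ if $\gamma<1/4$, and $\eta=(1-\gamma)/32$ otherwise. Call $(k,\ell,u)$ *admissible* if $(6/\lambda_k)^{2u\ell}\le n^\eta$. In that case the degree $2u\ell$ is at most $B$. Put $\nu_k=n^{2\eta}k^{-1/2}$ and $G=3/\log(1+C^{-2})$, and let $n_p(Q),n_q(Q)$ be the sample counts in $Q$.

> **Algorithm 1 (tolerance $\beta$).** Run both checks for every $k\in\mathcal K$, and again with $p$ and $q$ exchanged. Accept if no check rejects.
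>
> 1. Reject if, for some admissible $(k,\ell,u)$,
> $$\widehat W_{k,\ell,u}:=\frac1k\sum_Q\sum_{i,j}c_{ij}\lambda_k^{-i-j}Z_Q^{ij}>(\beta/\ell^2)^{2u}+\nu_k .$$
> 2. Reject if $\sum_{Q:\,n_q(Q)=0}\big(n_p(Q)-G\log n\big)_+\ge Gn^\eta$.

The first check finds many light holes without locating any of them. The second handles heavy holes, where $\phi$ saturates. Only occupied cells contribute, so the test takes $n\operatorname{polylog}n$ arithmetic operations. Its constants are chosen for the proof, and we make no claim about its performance at practical sample sizes.

## 4 Spectrum of detection rates

Tong et al. place distribution alignment, the relaxed alignment of Wu et al. (2019), and support alignment on one scale of increasing tolerance. Their symmetrized $\beta$-admissible Wasserstein distance vanishes exactly on $\beta$-aligned pairs. We can quantify the statistical cost of this tolerance.

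Define $\epsilon_n^\beta$ as we defined $\epsilon_n(0)$, but with the null hypothesis that $p,q\in\mathcal P_0$ are $\beta$-aligned. The alternative is still $\mathcal D_r(p,q)\ge\epsilon$.

**Theorem 4.1.** *Let $d>4r$. For large $n$, uniformly over $\beta\ge0$,*
$$\epsilon_n^\beta\asymp n^{-2r/d}+\min\{\beta,1\}\,\psi_n .$$

**Distribution alignment.** At $\beta=0$ the rate is $n^{-2r/d}$. It keeps this order for tolerances up to $n^{-r/d}(\log n)^{2-r/d}$.

**Relaxed distribution alignment.** Beyond that point, the smallest detectable mismatch grows linearly in $\beta$ until $\beta$ is of constant order.

**Support alignment.** Every fixed $\beta>0$ already has the rate of support alignment. Up to logarithms, the required sample size is the square of that at $\beta=0$.

## 5 Related work

**Support alignment.** Dhouib & Maghsudi (2022) and Nguyen et al. (2023) bound target risk using population SSD and a conditional variant. Ben-David & Urner (2012) prove sample lower bounds for domain adaptation under a weight-ratio assumption, with classification error as the loss. We know of no earlier minimax bounds for detecting a positive SSD.

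**Support estimation.** A thick support with density bounded below can be recovered in Hausdorff distance at rate $(\log n/n)^{1/d}$ (Cuevas & Rodríguez-Casal, 2004). This yields a test at that separation, and the positive half of Theorem 2.4(3) uses the same covering argument. For fixed thickness, Theorem 2.1 improves that separation by more than any power of $\log n$. It also applies without thickness.

**Support size.** Our main tools come from estimating the support size of a discrete distribution (Raskhodnikova et al., 2009; Valiant & Valiant, 2011). The moment-matching priors on Chebyshev nodes follow the method of Wu & Yang (2019). Ferreira Pinto Jr. & Harms (2025) studied the testing version, and Wang (2026) and Bao et al. (2026) obtained optimal testers. The last of these works also uses unions of samples and the Fejér polynomial. Those results concern one discrete distribution. Here two unknown supports are compared through a metric at all scales, and the density bounds and thickness change the rate.

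**Transport distances and tolerant testing.** Do Ba et al. (2011) test closeness in Wasserstein distance using nested grids, and our argument at $\beta=0$ is of that classical kind. Niles-Weed & Rigollet (2022) prove an $(n\log n)^{-1/d}$ lower bound for estimating Wasserstein distances. An initial range of tolerances that costs nothing also occurs when the null is a norm ball (Canonne et al., 2022; Kania et al., 2025).

## 6 Conclusion and future work

Under the density assumption of Tong et al., we determined the order of the smallest detectable support difference on the unit cube. We also showed that the SSD-preserving property of the optimal discriminator cannot be learned uniformly over this class when $d\ge2$.

For thick supports, the two bounds in Theorem 2.1 have different constants in the exponent, and the sharp constant remains open. We have not treated Theorem 4.1 for $d\le4r$, or tracked how the constants depend on $d$. It would also be useful to turn the polynomial statistic into a differentiable training loss.

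## Appendix A: Proofs

### A.1 Proof of the lower bound in Theorem 2.1

Put $\beta_0=\min\{1,C^{1/3}-1\}$. Fix an odd integer $J\ge3$ such that $v=J^{-d}$ satisfies $1/(1-v)<C$.

For a $d$th power $k$, cut $\mathcal X$ into $k$ equal cubical *blocks*, and cut each block into $J^d$ equal cubical *tiles*. The central tile of a block is its *core*, and the other tiles form its *frame*. Cut each core, perpendicular to the first axis, into $N=4n^3$ equal *slabs*. Cut each slab in the same way into $M$ equal *strips*. All these sets are taken closed.

**Lemma A.1.** *Let $S$ be the union of all frames and some strips. Suppose that each core contributes either no strip, or at least one strip from each of its slabs. Then $S$ is $(\kappa_0/M)$-thick.*

*Proof.* Given $x\in S$ and $t\le1$, it suffices to find a cube $R\ni x$ with side in $[t/2,t]$ and $|S\cap R|\ge|R|/(2M)$. Regard a frame tile as having all its strips kept, so that $x$ lies in a kept strip of some tile.

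If $t$ is at least twice the tile side, take $R$ to consist of $j^d$ tiles with $j\ge2$. At most $\lceil j/3\rceil\le j/2$ tiles in any row are cores, so $S$ fills at least half of $R$.

Otherwise take $R$ inside the tile of $x$. If $t$ is at least the slab width, let the first-coordinate range of $R$ be a union of slab ranges. If $t$ is smaller, let $R$ have side $t$, with a first-coordinate range that contains, or is contained in, that of the strip of $x$. In both cases $S$ fills at least a fraction $1/M$ of $R$. ∎

**Lemma A.2.** *Let $\alpha\in(0,1]$, $\beta\in(0,\beta_0]$, and let $L\ge1$ be an integer. Put $\rho=\exp(-2L\sqrt{\alpha/\beta})$. Take $M=\lceil1/(\alpha\beta_0)\rceil$ if $\alpha<1$, and $M=1$ if $\alpha=1$. There are priors $\Pi_0,\Pi_1$ on pairs in $\mathcal P_{\kappa_0/M}$ such that:*

1. *every pair drawn from $\Pi_0$ is $\beta$-aligned;*
2. *under $\Pi_1$, $\mathcal D_r(p,q)\ge c\alpha\rho k^{-\gamma}$ with probability at least $1-4/(k\rho)$;*
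3. *the two induced laws of the data are within total variation $k\,(2en/(kL))^L+1/n$.*

*Proof.* **Matching moments.** Put $t_0=\alpha/(\alpha+\beta)$ and
$$\widetilde T(t)=T_L\Big(\frac{1+t_0-2t}{1-t_0}\Big).$$
There are points $t_0<t_1<\dots<t_L=1$ with $\widetilde T(t_i)=(-1)^i$. Lagrange interpolation gives $g(0)=\sum_ic_ig(t_i)$ for every polynomial $g$ of degree at most $L$. Here $c_i=\prod_{j\ne i}t_j/(t_j-t_i)$ has sign $(-1)^i$. Therefore
$$\sum_ic_i=1,\qquad\sum_i|c_i|=\widetilde T(0)=T_L(1+2\alpha/\beta)\le1/\rho.$$
The last step uses $T_L(1+2z^2)\le T_L(\cosh2z)\le e^{2Lz}$ for $z\ge0$.

With $Z=\sum_ic_i^+$, the probability measures
$$\mu_0=\frac1Z\sum_ic_i^+\delta_{t_i},\qquad\mu_1=\frac1Z\Big(\delta_0+\sum_ic_i^-\delta_{t_i}\Big)$$
have equal moments up to order $L$, and $\mu_1(\{0\})\ge\rho$.

**The priors.** Under $\Pi_i$, do the following independently in each block. Draw $t\sim\mu_i$ and put $a=\alpha+(1-\alpha)t$. Independently in each slab, keep a uniformly random set of $\lceil aM\rceil$ strips. Define the densities by
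$$(p,q)=\frac{M}{\lceil aM\rceil}\,(a,t)\ \text{ on kept strips},\qquad (p,q)=\frac{(1-va,\,1-vt)}{1-v}\ \text{ on the frame},$$
and by zero elsewhere. Every block has mass $1/k$ under both $p$ and $q$.

The frame densities lie in $[1,1/(1-v)]$. On kept strips, $p\in[(1+\beta_0)^{-1},1]$ by the choice of $M$. If $t\ge t_0$, then $0\le a-t\le\beta t$, so $q\in[(1+\beta_0)^{-2},1]$ there. If $t=0$, then $q$ vanishes on the core. Hence (1) holds, and Lemma A.1 gives the thickness.

For $t\ge t_0$, we have $1\le p/q\le1+\beta$ on kept strips and $1\le q/p\le1+(a-t)\le1+\beta$ on the frame. This proves statement 1.

**Separation.** Consider a block with $t=0$. The cube concentric with its core and of half the side has $p$-mass $2^{-d}\alpha v/k$. Its distance from $S_q$ is at least $k^{-1/d}/(4J)$. By Chebyshev's inequality, there are at least $k\rho/2$ such blocks with probability at least $1-4/(k\rho)$. This proves statement 2.

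**Indistinguishability.** Call a data set good if no block contains more than $L$ of the $2n$ points and no slab contains two. The averaged likelihood factors over blocks. For good data, averaging over the strips replaces $p$ and $q$ at core points by $a$ and $t$. Each point then contributes a factor affine in $t$, so each block contributes the expectation of a polynomial of degree at most $L$.

The two averaged likelihoods therefore agree on good data. The remaining data have probability at most $k\binom{2n}{L}k^{-L}+2n^2/N$. This proves statement 3. ∎

**Choice of parameters.** Put $\sigma=\max\{1,\tau\}\le\sqrt{\log n}$, and take
$$\beta=\beta_0,\qquad L=\Big\lceil\frac{3\log n}{\sigma}\Big\rceil,\qquad\alpha=\min\Big\{1,\frac{2\sigma^4}{\kappa_0\beta_0\log^2n}\Big\}.$$
Let $k$ be the least $d$th power that is at least $2e^{1+\sigma}n/L$.

If $\alpha<1$, then $\kappa_0/M\ge\kappa_0\alpha\beta_0/2\ge\kappa$. If $\alpha=1$, then $\kappa_0/M=\kappa_0$. In both cases all distributions lie in $\mathcal P_\kappa$.

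For large $n$ we have $n/\log n\le k\le n^2$, and the total variation is at most $n^2e^{-\sigma L}+1/n\le2/n$. Moreover,
$$k\lesssim\sigma e^\sigma n/\log n,\qquad\alpha\ge\log^{-2}n,\qquad\rho\ge e^{-K\sigma}.$$
Thus $k\rho\to\infty$ uniformly in $\kappa$, and $\alpha\rho k^{-\gamma}\gtrsim\psi_ne^{-K\tau}$. At separation $c\psi_ne^{-K\tau}$, the two errors of every test sum to at least $1-2/n-4/(k\rho)=1-o(1)$. ∎

### A.2 Proof of the upper bound in Theorem 2.1

We bound the first term of $\mathcal D_r$. The second is symmetric.

**Lemma A.3.** *Let $p,q\in\mathcal P_0$ and let $n$ be large. With probability at least $1-e^{-n^\eta}$, both of the following hold.*

1. *If the pair is $\beta$-aligned, Algorithm 1 accepts.*
2. *If Algorithm 1 accepts, then*
$$\frac1k\sum_{Q:\,q(Q)=0}a_Q^{2u}\le(\beta/\ell^2)^{2u}+2\nu_k\quad\text{for all admissible }(k,\ell,u), \tag{3}$$
$$\sum_{Q:\,q(Q)=0,\ p(Q)>4G/m}p(Q)\le4Gn^{\eta-1}\quad\text{for all }k\in\mathcal K. \tag{4}$$

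*Proof.* **First check.** We use the following facts about negative association (Dubhashi & Ranjan, 1998). Multinomial counts are negatively associated. The property is preserved by joining independent families and by applying nondecreasing functions to disjoint subfamilies. Hoeffding's inequality holds for negatively associated indicators.

For fixed $k,i,j$, these facts give
$$\Pr\Big(\Big|\sum_Q(Z_Q^{ij}-\mathbb EZ_Q^{ij})\Big|>n^\eta\sqrt k\Big)\le2e^{-2n^{2\eta}}.$$
There are $O(\log^3n)$ such triples.

The coefficients of $T_\ell(1-2b)$ alternate in sign, so their absolute sum is $T_\ell(3)\le6^\ell$. Hence $\sum|c_{ij}|\le6^{2u\ell}$. Outside the exceptional events, admissibility gives
$$\Big|\widehat W_{k,\ell,u}-\frac1k\sum_QP_{\ell,u}(a_Q,b_Q)\Big|\le\nu_k .$$
By (2), the first check then accepts aligned pairs, and its acceptance implies (3).

**Second check, aligned pairs.** Here $p\le C^2q$. For a fixed set $V$, the exponential Markov inequality gives
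$$\Pr\big(n_q(V)=0,\ n_p(V)\ge y\big)\le e^{-nq(V)}(1+C^{-2})^{-y}e^{np(V)/C^2}\le e^{-3y/G}.$$
Rejection requires this event for some union $V$ of $i\ge1$ cells, with $y=G(i\log n+n^\eta)$. A grid has at most $n^{2i}$ such unions. It therefore rejects with probability at most $e^{-3n^\eta}$.

**Second check, heavy holes.** Suppose that (4) fails, and let $V$ be the union of the $i$ cells in that sum. Since $m\le n/\log n$, we have $np(V)\ge4G\max\{i\log n,n^\eta\}$. The check rejects whenever $n_p(V)\ge np(V)/2$. By Chernoff's bound, this fails with probability at most $e^{-np(V)/8}\le e^{-2n^\eta}$.

A union bound finishes the proof. ∎

Let $E_k$ be the set of cells of the $k$-cell grid with $q(Q)=0$ and $p(Q)\ge\kappa/(3^dCk)$. Put
$$A_k=\sum_{Q\in E_k}p(Q),\qquad\bar a_k=\frac1k\sum_{Q\in E_k}a_Q\le1 .$$

**Lemma A.4.** *If $p\in\mathcal P_\kappa$, then $\mathbb E_p\operatorname{dist}(x,S_q)^r\lesssim n^{-2\gamma}+\sum_{k\in\mathcal K}k^{-\gamma}A_k$.*

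*Proof.* Let $h=k^{-1/d}$. Suppose that a cell $Q$ contains a point $x\in S_p$ with $\operatorname{dist}(x,S_q)>2\sqrt d\,h$. The at most $3^d$ cells touching $Q$, including $Q$ itself, all have $q$-mass zero. They cover $\mathcal X\cap(x+[-h,h]^d)$, which has $p$-mass at least $\kappa/(Ck)$.

The one with the largest $p$-mass therefore belongs to $E_k$ and has mass at least $p(Q)$. Each cell is selected in this way at most $3^d$ times, so
$$p\{x:\operatorname{dist}(x,S_q)>2\sqrt d\,h\}\le3^dA_k.$$
Now sum over dyadic ranges of the distance. The smallest $h$ is $O(n^{-2/d})$, and the distances below that scale contribute $O(n^{-2\gamma})$. ∎

From now on, assume (3) and (4).

**Step 1: from hit probabilities to masses.** Define
$$w_k=\min\{(k/m)^{1-\gamma},(k/m)^{-\gamma}\},\qquad s_k=1+\max\{0,\log(k/m)\},\qquad\xi_k=2n^{3\eta}k^{-1/4}.$$
We have $\phi(z)\ge\frac12\min\{1,mz\}$. A cell with $p(Q)\le4G/m$ thus satisfies $p(Q)\le8G\lambda_ka_Q/m$. Together with (4), this gives
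$$k^{-\gamma}A_k\lesssim k^{-\gamma}n^{\eta-1}+m^{-\gamma}w_k\bar a_k. \tag{5}$$
Since $\mathcal K$ is a geometric progression and $0<\gamma<1$,
$$\sum_kw_ks_k^2e^{\gamma s_k/2}\lesssim1. \tag{6}$$
Also $m^{-\gamma}w_kk^{-1/4}\le m^{-1}+m^{-\gamma-1/4}$. Hence the remainder
$$R_n:=n^{-2\gamma}+n^{\eta-1}+m^{-\gamma}\sum_kw_k\xi_k$$
is $O\big(n^{-2\gamma}+n^{4\eta}(n^{-1}+n^{-\gamma-1/4})\big)$. By the choice of $\eta$,
$$R_n\lesssim n^{-\gamma-c},\qquad\text{and}\qquad R_n\lesssim n^{-2\gamma}\ \text{ if }\gamma<1/4. \tag{7}$$

**Step 2: a bound that does not use thickness.** Since $\log(6/\lambda_k)\le2s_k$, a triple is admissible whenever $4u\ell s_k\le\eta\log n$. If $4s_k\le\eta\log n$, take $u=1$ and $\ell=\lfloor\eta\log n/(4s_k)\rfloor$. Then (3) and Cauchy–Schwarz give
$$\bar a_k\le\frac\beta{\ell^2}+\sqrt{2\nu_k}\lesssim\frac{\beta s_k^2}{\log^2n}+\xi_k. \tag{8}$$
For Theorem 2.1 we run the algorithm with $\beta=C^2$. The final bound in (8) then also holds when $4s_k>\eta\log n$, because $\bar a_k\le1$.

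**Step 3: the gain from thickness.** Let $\kappa>0$. The lower bound on $\phi$ shows that every $Q\in E_k$ has $a_Q\ge\kappa':=\kappa/(2\cdot3^dC^2)$. Take
$$\ell=\big\lceil\sqrt{eC^2/\kappa'}\,\big\rceil,\qquad y=\frac{\eta\log n}{4\ell s_k}.$$
Since $\ell\lesssim\kappa^{-1/2}$, we have $y\ge c_1\tau^2/s_k$ for a constant $c_1>0$.

If $y\ge1$, use (3) with $u=\lfloor y\rfloor\ge y/2$. Since $(\kappa')^{-2u}\le\ell^{4u}\le6^{2u\ell}\le n^\eta$, we obtain
$$\bar a_k\le(\kappa')^{1-2u}\big[(C^2/\ell^2)^{2u}+2\nu_k\big]\le\kappa e^{-y}+\xi_k .$$
If $y<1$, then $e^{-c_1\tau^2/s_k}\ge1/e$, and we use Step 2. Since $\kappa=\tau^4/\log^2n$, both cases give
$$\bar a_k\lesssim\frac{s_k^2+\tau^4}{\log^2n}\,e^{-c_1\tau^2/s_k}+\xi_k. \tag{9}$$
For $\kappa=0$, this inequality is Step 2.

**Step 4: summing over scales.** By the AM–GM inequality, $\gamma s_k/2+c_1\tau^2/s_k\ge\sqrt{2\gamma c_1}\,\tau$. Combining Lemma A.4 with (5), (6) and (9) gives
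$$\mathbb E_p\operatorname{dist}(x,S_q)^r\lesssim\psi_n(1+\tau^4)e^{-\sqrt{2\gamma c_1}\,\tau}+R_n\lesssim\psi_ne^{-c\tau}.$$
The last step uses (7) and $\tau\le\sqrt{\log n}$.

Thus, with probability at least $1-e^{-n^\eta}$, a pair with equal supports is accepted, and an accepted pair has $\mathcal D_r\le K\psi_ne^{-c\tau}$. ∎

### A.3 Proof of Corollary 2.2

For statement 1, run Algorithm 1 with $\beta=C^2$ on every candidate, and return any accepted one. A union bound applies as long as $|\Theta|\le\exp(n^\eta/2)$.

For statement 2, let the input space be $\mathcal X\times\mathcal X$, and let $F^1,F^2$ be the two projections. Use the inputs $p^1\otimes p^2$ and $q^1\otimes q^2$. Draw one of the pairs $(p^\theta,q^\theta)$ from the prior $\Pi_0$ of Section A.1 and the other independently from $\Pi_1$, in uniformly random order.

The data laws under the two orders are within total variation $4/n$. Every rule therefore selects the $\Pi_1$ pair with probability at least $1/2-o(1)$. That pair has the required separation with probability $1-o(1)$. Averaging over the priors yields a fixed instance. ∎

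### A.4 Proof of Proposition 2.3

**Statement 1.** Among $n+1$ points of $\mathcal X$, let $\delta_i$ be the distance from the $i$th point to its nearest neighbor. The open balls of radii $\delta_i/2$ around the points are disjoint, so $\sum_i\delta_i^d\lesssim1$. The average of $\delta_i^r$ is therefore $O(n^{-\min(\gamma,1)})$. This follows from Jensen's inequality if $r\le d$, and from $\delta_i\le\sqrt d$ otherwise.

Under $H_0$ we have $p\le C^2q$, so a query point from $p$ can be replaced by one from $q$ at the cost of a factor $C^2$, and conversely. Exchangeability gives $\mathbb E\widehat{\mathcal D}_r\lesssim n^{-\min(\gamma,1)}$.

For every pair,
$$\widehat{\mathcal D}_r\ge\frac1n\sum_{x\in\mathbb X}\operatorname{dist}(x,S_q)^r+\frac1n\sum_{y\in\mathbb Y}\operatorname{dist}(y,S_p)^r.$$
The right side has mean $\mathcal D_r$ and variance $O(\mathcal D_r/n)$. Markov's inequality under $H_0$ and Chebyshev's inequality under $H_1$ prove the claim.

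**Statement 2.** Fix $s<1$ with $s^{2d}>\max\{1/2,1/C\}$, and put $\zeta=(1-s)/(32\sqrt d)$. The null pair is $p_0=q_0$, uniform on $\mathcal X$.

Let $p_1$ be uniform on $[0,s]^d$. Divide that cube into cells of side $h=s/\lceil n^{1/d}\rceil$. Let $\Psi$ contract each cell about its center by the factor $1-\zeta$, and put $q_1=\Psi_\sharp p_1$. Both densities satisfy (1). A constant fraction of each cell lies at distance at least $\zeta h/4$ from $S_{q_1}$, so $\mathcal D_r(p_1,q_1)\gtrsim n^{-\gamma}$.

The support of $p_1$ is $s^d$-thick. For $x\in S_{q_1}$ and $t\le h$, the window $x+[-t,t]^d$ contains a cube of side $st$ inside $S_{q_1}$. For $t>h$, it contains a cube of whole cells with side at least $st/2$, of which $S_{q_1}$ fills at least a fraction $s^d$. Both supports are therefore $\kappa_0$-thick.

Couple the null sample $(\mathbb X,\mathbb Y)$ with the alternative sample $(s\mathbb X,\Psi(s\mathbb Y))$. Let $V_0,V_1$ be the resulting values of $\widehat{\mathcal D}_r^{\,1/r}$. The map $\Psi$ moves points by at most $\zeta\sqrt d\,n^{-1/d}$, so Minkowski's inequality gives
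$$V_1\le sV_0+(1-s)n^{-1/d}/16 .$$
The balls of radius $n^{-1/d}/8$ around $\mathbb Y$ cover volume at most $1/4$. With probability at least $1-e^{-n/8}$, at least half of $\mathbb X$ lies outside them. In that case $V_0\ge n^{-1/d}/16$, and hence $V_1\le V_0$. The two errors of any threshold test therefore sum to at least $1-e^{-n/8}$.

**Statement 3.** The upper bound is statement 1. For the lower bound, let $q$ be uniform on $[0,s]^d$ and put $\delta=1/(10n)$. Compare $p=q$ with $p=(1-\delta)q+\mathbf 1_R$, where $R$ is the cube of volume $\delta$ at the corner $(1,\dots,1)$. For large $n$, the second pair satisfies (1) and has $\mathcal D_r\gtrsim1/n$. The data laws are within total variation $1/10$. ∎

### A.5 Proof of Theorem 2.4

**Statement 1.** There is a surjection $H:[0,1]\to\mathcal X$ with $\|H(s)-H(t)\|\le K|s-t|^{1/d}$ (Milne, 1980). Put $f(x)=\min H^{-1}(x)$. This function is lower semicontinuous, hence Borel.

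The support of $f_\sharp q$ lies in the closed set $H^{-1}(S_q)$. Consequently,
$$\operatorname{dist}(x,S_q)^d\le K^d\operatorname{dist}(f(x),S_{f_\sharp q}).$$
Integrate, apply Jensen's inequality, and add the symmetric term.

For the other statements we use a lemma. Let $v$ and $J$ be as in Section A.1.

**Lemma A.5.** *Take $k$ congruent cubes in $\mathcal X$ with disjoint interiors and total volume $v$. Declare a uniformly random set of $j$ of them filled, where $1\le j<k$, and call the others holes. Let $p$ be uniform on $\mathcal X$, and let $q$ be uniform outside the holes. Every learning rule satisfies*
$$\mathbb E\,\mathcal D_1(\hat f_\sharp p,\hat f_\sharp q)\le12\,e^{n/k}/j .$$

*Proof.* Since $q\ll p$, the term of $\mathcal D_1$ integrated against $q$ vanishes. Outside the holes, $p$ and $q$ are equivalent, so only the holes contribute to the other term. It thus suffices to bound $\mathbb E\operatorname{dist}(\hat f(Z_0),S_{\hat f_\sharp q})$, where $Z_0$ is uniform on the holes.

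Condition on the data and on $\hat f$. This determines the number $j'$ of filled cubes that contain no point of $\mathbb Y$. All configurations consistent with the data have the same likelihood. These $j'$ cubes therefore form a uniformly random subset of the cubes missed by $\mathbb Y$.

Order them at random and draw one uniform point from each, giving $Z_1,\dots,Z_{j'}$. Then $Z_0,\dots,Z_{j'}$ are conditionally exchangeable, and $\hat f(Z_i)\in S_{\hat f_\sharp q}$ almost surely for $i\ge1$. Nearest-neighbor distances among points of $[0,1]$ sum to at most $2$. The conditional expectation is therefore at most $2/(j'+1)$. This bound is trivially true if $j'=0$.

Each filled cube has $q$-mass at most $1/(2k)$, so $\mu:=\mathbb Ej'\ge je^{-n/k}$. Given $q$, the events that different cubes are missed are negatively correlated, so $\operatorname{Var}j'\le\mu$. Hence
$$\mathbb E\frac1{j'+1}\le\Pr(j'<\mu/2)+\frac2\mu\le\frac6\mu.\qquad∎$$

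**Statement 2.** The lower bound follows from statement 1. For the upper bound, let $I$ be the central cube of $\mathcal X$ with volume $v$. Given $j$, put $t=j^{-1/d}/(12J)$. Divide $I$ into $k>\max\{n,j\}$ cubes of side at most $t$, and apply Lemma A.5. All resulting pairs satisfy (1).

The $t$-neighborhoods of the filled cubes have total volume at most $j(3t)^d=4^{-d}v$. So at least half of the concentric cube of half the side of $I$ lies at distance at least $t$ from $S_q$. Every configuration therefore has $\mathcal D_1(p,q)\gtrsim j^{-1/d}$.

Choose $j\asymp\epsilon^{-d}$ so that this is at least $\epsilon$. The lemma then gives $\omega_n(\epsilon,0)\le12e/j\lesssim\epsilon^d$.

**Statement 3.** Apply Lemma A.5 to the cores of $k$ blocks, with $k$ even and $j=k/2$. By Lemma A.1 with $M=1$, all distributions lie in $\mathcal P_{\kappa_0}$. Every configuration has $\mathcal D_1(p,q)\gtrsim k^{-1/d}$. Choosing $k\asymp\epsilon^{-d}$ gives the upper bound.

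For the converse, take an $\epsilon/16$-net of each support, with $O(\epsilon^{-d})$ points. By thickness and (1), the ball of radius $\epsilon/16$ around each net point has mass at least $c\kappa\epsilon^d$. If $\kappa n\epsilon^d\ge K\log(1/\epsilon)$, both samples are therefore $\epsilon/8$-dense in their supports with probability at least $1/2$.

On this event, the function $g(x)=\operatorname{dist}(x,\mathbb Y)-\operatorname{dist}(x,\mathbb X)$ is at most $\epsilon/8$ on $S_q$. On $S_p$ it is at least $\operatorname{dist}(x,S_q)-\epsilon/8$. Together with the symmetric inequalities, this gives
$$\mathcal D_1(g_\sharp p,g_\sharp q)\ge\mathcal D_1(p,q)-\epsilon/2\ge\epsilon/2.$$
Take $\hat f=\frac12+g/(2\sqrt d)$. ∎

### A.6 Proof of Theorem 4.1

All $\beta\ge C^2$ define the same null hypothesis, so assume $\beta\le C^2$.

**Lower bound.** For $\beta>0$, apply Lemma A.2 with tolerance $\beta'=\min\{\beta,\beta_0\}$ and $\alpha=\beta'/\log^2n$. Take $L$ and $k$ as in Section A.1 with $\sigma=1$. Then $\rho\gtrsim1$, which gives $\epsilon_n^\beta\gtrsim\min\{\beta,1\}\psi_n$.

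For the other term, let $p$ be uniform on $\mathcal X$, and let $q=p$ under the null. Take $k\asymp n^2$ blocks with $k\ge10n^2$. Under the alternative, delete an independent uniformly random tile from each block, and let $q$ be uniform on the rest. Then $q\in\mathcal P_0$ and $\mathcal D_r(p,q)\gtrsim n^{-2\gamma}$.

Since $\mathbb E\,q(y)=1$ for almost every $y$, the averaged likelihoods agree unless two points of $\mathbb Y$ share a block. That event has probability at most $1/10$. Hence $\epsilon_n^\beta\gtrsim n^{-2\gamma}$.

**Upper bound.** We run Algorithm 1 with tolerance $\beta$ and add one check for each grid. Let $\delta=(p(Q)-q(Q))_Q$ and $\Delta_k=k\|\delta\|_2^2$. For a $\beta$-aligned pair, $\Delta_k\le C\beta^2$.

Let $\hat\delta_1,\hat\delta_2$ be empirical versions of $\delta$, computed from disjoint subsamples of size $\lfloor n/2\rfloor$. Their common covariance satisfies $\Sigma\preceq\frac K{kn}I$. The statistic $U_k=k\langle\hat\delta_1,\hat\delta_2\rangle$ has mean $\Delta_k$ and variance
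$$k^2\big(2\delta^\top\Sigma\delta+\operatorname{tr}\Sigma^2\big)\lesssim\frac{\Delta_k}n+\frac k{n^2}.$$
Put $z_k=K_1(k/n^2)^{1/4+\gamma}$ with $K_1\ge1$. Chebyshev's inequality gives
$$\Pr\big(|U_k-\Delta_k|>\Delta_k/2+z_k\big)\lesssim\frac1{nz_k}+\frac k{n^2z_k^2}\lesssim\frac1{K_1}\Big(\frac k{n^2}\Big)^{1/4-\gamma}.$$
Since $\gamma<1/4$, these probabilities sum to at most $1/10$ for a large constant $K_1$.

The added check rejects if $U_k>2C\beta^2+z_k$. Outside the exceptional events it accepts aligned pairs, and its acceptance implies
$$A_k\le\|\delta\|_1\le\sqrt{\Delta_k}\lesssim\beta+\sqrt{z_k}. \tag{10}$$

Now apply Lemma A.4 with $\kappa=0$. By (5)–(8), the grids with $4s_k\le\eta\log n$ contribute $O(\beta\psi_n+n^{-2\gamma})$. The remaining grids have $k\ge mn^{\eta/4}/e$. By (10), they contribute at most a constant times
$$\beta\,m^{-\gamma}n^{-\gamma\eta/4}+n^{-2\gamma}\sum_{k\in\mathcal K}\Big(\frac k{n^2}\Big)^{(1/4-\gamma)/2}\lesssim\beta\psi_n+n^{-2\gamma}.$$
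Thus, except with probability $1/10+o(1)$, an aligned pair is accepted, and an accepted pair satisfies $\mathcal D_r\lesssim\beta\psi_n+n^{-2\gamma}$. For large $n$, the two errors sum to less than $1/3$. ∎
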